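\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\uri}[1]{\ensuremath{{:}\texttt{#1}}}
\newcommand{\var}[1]{\ensuremath{\text{?#1}}}
\newcommand{\lit}[1]{\ensuremath{\text{``#1''}}}
\newcommand{\critical}{\ensuremath{\texttt{critical}}}
\newcommand{\score}{\ensuremath{\texttt{score}}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\const}{\mathit{const}}
\newcommand{\Inst}{\mathbb{I}}

\title{A Short Correctness Proof for Schema Consequences\\ on RDF Triplestores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before inference rules are deployed over RDF data, it is useful to know what they could derive from any dataset that the schema permits. Pareti, Konstantinidis, Norman and \c{S}ensoy gave two algorithms for this task, one using a critical instance and one using query rewriting. Their main result is that both compute the exact schema of the results of one rule application. We give a single short proof for both algorithms under the original assumptions: graphs have no blank nodes, rules have no existential variables, and no variable is repeated in the schema or in the consequent of the rule. The original argument proves equivalence and correctness separately, and writes out the latter only for the case without literals. Ours consists of two lemmas and includes literals throughout.
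\end{abstract}

\section{Introduction}

Monitoring systems often express their policies as inference rules over sensor data. A rule that raises an alarm is of no use if the available sensors can never trigger it. Running the rule on today's data does not settle whether they can, since tomorrow's readings will be different. The question has to be asked of the schema.

Pareti, Konstantinidis, Norman and \c{S}ensoy \cite{PKNS} formalised this question for RDF. Their \emph{triplestore schemas} are lists of triple patterns whose variables are wildcards, some of which may not stand for literals. Given a schema and a rule, they ask for a schema that describes exactly the triples that can be present after one application of the rule. Their algorithm \critical\ evaluates the rule on a large representative graph. Their algorithm \score\ evaluates a rewriting of the rule on a graph no larger than the schema. Both then pass the answers through a filter that deals with literals. The main result of \cite{PKNS} is that the two outputs are equivalent, and are sound and complete. It assumes that there are no blank nodes or existential variables, and that no variable is repeated in the schema or in the consequent.

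The proof in \cite{PKNS} has two parts. The first translates the answers of each algorithm into answers of the other, through a case analysis of positions in triples, and argues that the surplus answers are redundant. The second compares \score\ with the semantics, using a further case analysis for completeness and a stepwise construction of an instance for soundness. This second part is written out for inputs that neither contain nor permit literals. For the general case it refers back to the discussion of the filter in the first part.

In this paper we prove the whole result, under the same assumptions, from two observations. The first is that all the tests of the filter together express one semantic condition. We state this as an equivalence (Lemma~\ref{lem:filter}), so that it serves for both soundness and completeness. The second is that a match on real data is represented by a coordinatewise minimum of schema entries, and this minimum is an answer for both algorithms at once (Lemma~\ref{lem:min}). The algorithms therefore never need to be compared with each other, and literals need no separate argument.

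The algorithms and theorems are those of \cite{PKNS}; our contribution is the proof. It relies on no result from \cite{PKNS} or elsewhere. The ideas that it borrows are credited in Section~\ref{sec:related}.

\section{Background}\label{sec:background}

Let $\mathbb{U}$, $\mathbb{L}$ and $\mathbb{V}$ be disjoint infinite sets of URIs, literals and variables. URIs and literals are \emph{constants}. A \emph{graph} is a subset of $\mathbb{U}\times\mathbb{U}\times(\mathbb{U}\cup\mathbb{L})$, so there are no blank nodes. Our arguments are the same whether or not graphs are required to be finite. A \emph{triple pattern} is like a triple of a graph, except that any entry may be a variable. The entries $t[1],t[2],t[3]$ of $t$ are its subject, predicate and object. A \emph{graph pattern} $P$ is a finite set of triple patterns, with variables $\vars(P)$ and constants $\const(P)$.

A \emph{mapping} assigns constants to variables, and acts on patterns by substitution. We write $\llbracket P\rrbracket_I$ for the set of mappings $\mu$ with domain $\vars(P)$ such that $\mu(P)\subseteq I$. A \emph{rule} $r:A\to C$ consists of two graph patterns, the antecedent $A$ and the consequent $C$, with $\vars(C)\subseteq\vars(A)$. One application of $r$ to a graph $I$ gives
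\[
r(I)=I\cup\bigcup\{\mu(C)\mid \mu\in\llbracket A\rrbracket_I \text{ and } \mu(C)\text{ is a graph}\}.
\]
The set $\mu(C)$ fails to be a graph exactly when $\mu$ puts a literal in a subject or predicate position.

\section{Problem Description}\label{sec:problem}

We follow the definitions of \cite{PKNS}. A \emph{schema} $S=\langle S^G,S^\Delta\rangle$ consists of a graph pattern $S^G$, in which no variable occurs twice, and a \emph{no-literal set} $S^\Delta\subseteq\vars(S^G)$, which includes every variable in a subject or predicate position. A pattern $s\in S^G$ \emph{models} a triple $u$ if $u=g(s)$ for some mapping $g$ that binds no variable of $S^\Delta$ to a literal. A graph is an \emph{instance} of $S$ if each of its triples is modelled by a pattern of $S^G$. The set of instances is $\Inst(S)$.

For example, the schema of a cold store might consist of
\[
s_1=[\uri{probe},\uri{placedIn},\var{a}],\qquad s_2=[\var{b},\uri{reports},\var{c}],
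\]
with no-literal set $\{\var{a},\var{b}\}$. Locations must then be URIs, while reports may be literals. Consider the rules
\begin{align*}
r_1&:\ \{[\var{x},\uri{placedIn},\var{y}],\ [\var{x},\uri{reports},\var{z}]\}\to\{[\var{y},\uri{status},\var{z}]\},\\
r_2&:\ \{[\var{x},\uri{placedIn},\lit{bay 4}]\}\to\{[\var{x},\uri{status},\uri{Docked}]\}.
\end{align*}
The first can give any URI any status. The second can never fire, because it needs a location that is a literal.

The problem is to compute a \emph{basic consequence} of $S$ by $r$, that is, a schema $r(S)$ such that
\[
\Inst(r(S))=\bigcup_{I\in\Inst(S)}\{I'\mid I'\subseteq r(I)\}.
\]
As in \cite{PKNS}, we assume that no variable occurs twice in the consequent of $r$. Variables may be repeated freely in the antecedent.

\section{Computing the Basic Schema Consequence}\label{sec:algorithms}

We restate the two algorithms of \cite{PKNS}. Fix $S$, a rule $r:A\to C$, and a URI $\lambda$ that occurs in neither $S^G$ nor $A$. Each algorithm computes a set of mappings with domain $\vars(A)$, which we call its \emph{candidates}. It then filters them and uses the survivors to extend $S$.

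\medskip\noindent\textbf{The Critical Approach.}
The \emph{critical instance} $\mathbb{C}$ consists of the triples that are modelled by a pattern of $S^G$ and have all their entries in $\const(S^G)\cup\const(A)\cup\{\lambda\}$. The candidates of \critical\ are the mappings in $\llbracket A\rrbracket_{\mathbb{C}}$.

\medskip\noindent\textbf{The Score Approach.}
For $s\in S^G$, let $\bar s$ be $s$ with every variable replaced by $\lambda$. The \emph{sandbox graph} is $\mathbb{S}=\{\bar s\mid s\in S^G\}$. A \emph{rewriting} of a triple pattern is obtained by overwriting any of its entries, possibly none, with $\lambda$. The algorithm replaces each pattern of $A$ by the union of its rewritings, evaluates this query on $\mathbb{S}$, and selects the answers that bind all the variables of $A$. Thus $m$ is a candidate of \score\ if one can choose a rewriting $t'$ of each $t\in A$ so that every $m(t')$ lies in $\mathbb{S}$ and every variable of $A$ occurs in some $t'$.

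\medskip\noindent\textbf{Filtering of the Mappings.}
For a candidate $m$ and $t\in A$, let $W_m(t)$ be the set of patterns of $S^G$ that model $m(t')$ for some rewriting $t'$ of $t$. For \critical, only $t'=t$ is considered.\footnote{For \score\ one may equally consider only the rewritings with $m(t')\in\mathbb{S}$. Indeed, if $s$ models $m(t')$, then overwriting $t'$ wherever $s$ has a variable gives a rewriting that $m$ sends to $\bar s$, and $s$ models $\bar s$.} The filter builds a set of variables $\Delta^m$ and tests $m$ as follows.
\begin{enumerate}
\item[(F1)] Put in $\Delta^m$ every variable that occurs as a subject or predicate in $A\cup C$.
\item[(F2)] For each $t\in A$ such that $m(t)[3]$ is a literal, discard $m$ unless the object of some pattern in $W_m(t)$ is that literal or a variable outside $S^\Delta$.
\item[(F3)] For each $t\in A$ such that $m(t)[3]=\lambda$, add the variable $t[3]$ to $\Delta^m$ unless the object of some pattern in $W_m(t)$ is a variable outside $S^\Delta$.
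\item[(F4)] Discard $m$ if it binds a variable of $\Delta^m$ to a literal.
\end{enumerate}
A candidate that is not discarded is \emph{kept}.

\medskip\noindent\textbf{Schema Expansion.}
Start from $S$. For each kept candidate $m$, let $\sigma_m$ send each variable $v$ with $m(v)=\lambda$ to a fresh variable $v^*$, and every other variable $v$ of $A$ to $m(v)$. Add the patterns $\sigma_m(C)$ to the schema.\footnote{The main text of \cite{PKNS} writes this step as $s^m(m(C))$. We follow the reading used in its appendix, where the occurrences of $\lambda$ introduced by $m$ become fresh variables.} Among their variables, add those $v^*$ with $v\in\Delta^m$ to the no-literal set. The result is $\critical(S,r)$ or $\score(S,r)$, respectively. It is a schema by (F1), (F4) and the absence of repeated variables in $C$.

\medskip
The following are Theorems 1 and 2 of \cite{PKNS}. Schemas and rules are as in Sections~\ref{sec:background} and~\ref{sec:problem}. In particular, $\vars(C)\subseteq\vars(A)$, and no variable occurs twice in $S^G$ or twice in $C$. Literals and variable predicates are allowed in both $S$ and $r$.

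\begin{theorem}\label{thm:equiv}
For every such schema $S$ and rule $r$, $\Inst(\score(S,r))=\Inst(\critical(S,r))$.
\end{theorem}

\begin{theorem}\label{thm:main}
For every such schema $S$ and rule $r$, $\score(S,r)$ is a basic consequence of $S$ by $r$. That is, $\Inst(\score(S,r))=\Inst(r(S))$.
\end{theorem}

Appendix~\ref{app:proof} proves both theorems together, by showing that each algorithm outputs a basic consequence. Appendix~\ref{app:example} follows the proof on the cold-store example.

\section{Related Work}\label{sec:related}

The closest work is \cite{PKNS} itself, and we reuse two of its ideas. Our order $\preceq$, when applied to mappings, is the generality order from its proof of Theorem~\ref{thm:equiv}. The mapping in our Lemma~\ref{lem:min} is the one that it constructs by four cases when proving completeness without literals. Describing this mapping as a minimum removes the cases, and we observe that it is a candidate for both algorithms. The exact description of the filter in Lemma~\ref{lem:filter} has no counterpart in \cite{PKNS}.

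The same authors reuse both algorithms in their study of SHACL constraints under inference rules \cite{PKNS2}. Our comparison of proofs is with the appendix of \cite{PKNS}. We have not examined the appendix of \cite{PKNS2}, and we know of no different proof elsewhere. Seifer et al.\ \cite{Seifer} address the related problem of inferring SHACL shapes for the results of SPARQL \texttt{construct} queries.

Both kinds of representative instance have precedents in database theory. Critical instances were used by Marnette \cite{Marnette} to study chase termination. The URI $\lambda$ behaves like a \emph{universal null}, a symbol that stands for all values. Such nulls go back to Biskup \cite{Biskup}, and Grahne and Moallemi \cite{GM} developed an algebra for them. The minimum in Lemma~\ref{lem:min} is the rule of their star-intersection, in which a constant prevails over a wildcard. Razniewski et al.\ \cite{RKNS} also compute with wildcard tuples, in order to reason about the completeness of query answers.

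\section{Conclusion}

Under the assumptions of \cite{PKNS}, we have shown by one argument that \critical\ and \score\ both compute the basic schema consequence, literals included. The filter keeps exactly the instantiations that the consulted schema patterns allow, and every match is an instantiation of a candidate obtained by taking minima. Our subject has been correctness; we have not revisited the complexity analysis or the experiments of \cite{PKNS}.

\appendix

\section{Proof of Theorems \ref{thm:equiv} and \ref{thm:main}}\label{app:proof}

Fix either algorithm. We show that its output is a basic consequence, which gives both theorems. All mappings named $m$ or $\mu$ have domain $\vars(A)$.

Write $x\preceq y$ if $y=x$ or $y=\lambda$, and extend this partial order entrywise to triples, triple patterns and mappings. The rewritings of $t$ are then the patterns $t'\succeq t$. Call $s\in S^G$ \emph{open} if its object is a literal or a variable outside $S^\Delta$. Since $\lambda$ does not occur in $s$, the relation $u\preceq\bar s$ says that $u$ agrees with $s$ wherever $s$ has a constant. The variables of $s$ are distinct, so for any triple $u$ of constants,
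\begin{equation}\label{eq:models}
s\text{ models }u\iff u\preceq\bar s,\quad u[1],u[2]\in\mathbb{U},\quad\text{and $s$ is open if }u[3]\in\mathbb{L}.
\end{equation}

Call $\mu$ a \emph{match} if $\mu(A)$ is an instance of $S$ and $\mu(C)$ is a graph. Say that a candidate $m$ \emph{yields} $\mu$ if $m$ is kept, $\mu\preceq m$, and $\mu$ binds no variable of $\Delta^m$ to a literal. We will show that these notions pick out the same mappings.

\begin{lemma}\label{lem:filter}
Let $m$ be a candidate and $\mu\preceq m$. Then $m$ yields $\mu$ if and only if $\mu(C)$ is a graph and, for each $t\in A$, some pattern in $W_m(t)$ models $\mu(t)$.
\end{lemma}

\begin{proof}
Each $W_m(t)$ is nonempty, because $m$ is a candidate and $\mathbb{C}$ and $\mathbb{S}$ are instances of $S$. Each $s\in W_m(t)$ models $m(t')$ for some $t'\succeq t$, so
\[
\mu(t)\preceq m(t)\preceq m(t')\preceq\bar s.
\]
By \eqref{eq:models}, the right-hand side of the lemma therefore fails exactly when
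\begin{enumerate}
\item[(a)] $\mu$ binds a subject or predicate variable of $A\cup C$ to a literal, or
\item[(b)] for some $t\in A$, $\mu(t)[3]$ is a literal and $W_m(t)$ has no open pattern.
\end{enumerate}

Now consider the left-hand side. If $s\in W_m(t)$ has a literal as its object, that literal is $m(t)[3]$, since $m(t)\preceq\bar s$. Hence the ``unless'' clauses of (F2) and (F3) both say that $W_m(t)$ has an open pattern. Step (F4) follows from the condition on $\mu$, because $\mu$ has all the literal bindings of $m$. So $m$ fails to yield $\mu$ exactly when (a) holds, through (F1), or some $W_m(t)$ has no open pattern and
\[
\underbrace{m(t)[3]\in\mathbb{L}}_{\text{(F2)}}\qquad\text{or}\qquad
\underbrace{m(t)[3]=\lambda\ \text{ and }\ \mu(t)[3]\in\mathbb{L}}_{\text{(F3)}}.
\]
As $\mu(t)\preceq m(t)$, this disjunction says that $\mu(t)[3]\in\mathbb{L}$, and we obtain (b).
\end{proof}

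\begin{lemma}\label{lem:min}
Suppose that, for each $t\in A$, a pattern $s_t\in S^G$ models $\mu(t)$. Then some $m\succeq\mu$ is a candidate of both algorithms, and has $s_t\in W_m(t)$ for all $t\in A$.
\end{lemma}

\begin{proof}
Define
\[
m(v)=\min\{\,\bar s_t[i]\mid t\in A,\ t[i]=v\,\}.
\]
By \eqref{eq:models}, this is the minimum of a nonempty subset of the chain $\{\mu(v),\lambda\}$. Hence it exists, $\mu\preceq m$, and $\mu(t)\preceq m(t)\preceq\bar s_t$ for all $t$. Passing from $\mu(t)$ to $m(t)$ introduces no literal, so $s_t$ models $m(t)$ by \eqref{eq:models}. Thus $s_t\in W_m(t)$, provided that $m$ is a candidate.

The values of $m$ lie in $\const(S^G)\cup\{\lambda\}$, so $m(A)\subseteq\mathbb{C}$ and $m$ is a candidate of \critical. For \score, let $t'$ be $t$ overwritten with $\lambda$ wherever $m(t)$ differs from $\bar s_t$. Since $m(t)\preceq\bar s_t$, we get $m(t')=\bar s_t\in\mathbb{S}$. Every variable of $A$ survives in some $t'$, namely at an occurrence where its minimum is attained.
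\end{proof}

\begin{proof}[Proof of the theorems]
Let $T$ be the set of all triples modelled by patterns of $S^G$. A graph $I'$ is contained in $r(I)$ for some instance $I$ of $S$ if and only if
\begin{equation}\label{eq:target}
I'\subseteq T\cup\bigcup\{\mu(C)\mid\mu\text{ is a match}\}.
\end{equation}
Necessity is immediate from the definition of $r(I)$. For sufficiency, choose for each triple of $I'\setminus T$ a match $\mu$ that produces it, and let $I$ consist of $I'\cap T$ and the corresponding sets $\mu(A)$.

For a kept candidate $m$, choosing a mapping that $m$ yields amounts to choosing values for the fresh variables $v^*$, with URIs for those that have $v\in\Delta^m$. The remaining variables retain their values under $m$, which respect $\Delta^m$ by (F4). So the patterns $\sigma_m(C)$ model exactly the triples of the sets $\mu(C)$ with $\mu$ yielded by $m$. The instances of the output are therefore given by \eqref{eq:target} with ``is a match'' replaced by ``is yielded by a candidate''. It remains to check that a mapping is yielded by a candidate if and only if it is a match.

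$\Rightarrow$) A mapping yielded by a candidate is a match by Lemma~\ref{lem:filter}.

$\Leftarrow$) Given a match $\mu$, choose patterns $s_t$ that model the triples $\mu(t)$. Lemma~\ref{lem:min} gives a candidate $m\succeq\mu$ with $s_t\in W_m(t)$ for all $t\in A$. By Lemma~\ref{lem:filter}, $m$ yields $\mu$.
\end{proof}

\section{Extended Example}\label{app:example}

For the schema of Section~\ref{sec:problem}, the sandbox triples are $\bar s_1=[\uri{probe},\uri{placedIn},\lambda]$ and $\bar s_2=[\lambda,\uri{reports},\lambda]$. Only $s_2$ is open.

One match of $r_1$ sends $(\var{x},\var{y},\var{z})$ to $(\uri{probe},\uri{Freezer},\lit{warm})$. The two occurrences of \var{x} face the entries \uri{probe} and $\lambda$, while \var{y} and \var{z} face only $\lambda$. The minimum in Lemma~\ref{lem:min} is therefore $m=(\uri{probe},\lambda,\lambda)$, and the rewritings are $[\var{x},\uri{placedIn},\var{y}]$ and $[\lambda,\uri{reports},\var{z}]$. The filter keeps $m$ with $\Delta^m=\{\var{x},\var{y}\}$. The expansion adds $[\var{y}^*,\uri{status},\var{z}^*]$, where only $\var{y}^*$ is barred from literals. This pattern models the inferred triple $[\uri{Freezer},\uri{status},\lit{warm}]$.

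For $r_2$, the rewriting $[\var{x},\uri{placedIn},\lambda]$ makes $\var{x}\mapsto\uri{probe}$ a candidate of \score. The antecedent has a literal as its object, and the only pattern consulted is $s_1$, which is not open. This is case (b) of Lemma~\ref{lem:filter}, and (F2) discards the candidate.

\end{document}
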